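# A Sharp Cubic Bound on the Ill-Conditioning of the Double Penalty Method for Stackelberg Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The double penalty method of Aiyoshi and Shimizu reduces a Stackelberg problem to the minimization of one function. This note determines how large the Hessian of that function must be at a minimizer lying within $\epsilon$ of the solution. Under rank and nondegeneracy conditions, which require a follower's constraint with a positive multiplier, its norm is at least of order $\epsilon^{-3}$. This holds for all smooth separable penalties whose inactive terms have derivatives of order $\epsilon$. On a fixed problem with quadratic data, the logarithmic barrier gives at least $\epsilon^{-7}$, and every convex barrier with a log-convex derivative gives at least $\epsilon^{-5}$. Conversely, a single new barrier with a single parameter schedule attains $O(\epsilon^{-3})$ for every smooth problem with a convex follower whose solution satisfies linear independence and quadratic growth conditions. If the leader's multipliers are strictly complementary, the condition number is $O(\epsilon^{-3})$ as well.**

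## I. Introduction and Motivation

Consider the Stackelberg problem

$$\min_x F(x,\hat y(x))\quad\text{subject to } G(x,\hat y(x))\le 0,\tag{1a}$$

$$\hat y(x)=\arg\min_y\{f(x,y)\mid g(x,y)\le 0\},\tag{1b}$$

where $x\in R^N$, $y\in R^n$, and the response $\hat y(x)$ is unique. Put $z=(x,y)$.

Aiyoshi and Shimizu [1], continuing [2], form the follower's barrier function $p=f+r\sum_i\varphi(g_i)$ and minimize

$$Q(z)=F+t\Phi(G)+r\sum_i\varphi(g_i)+s\Psi(\|\nabla_yp\|).\tag{2}$$

They prove that the minimizers converge when $r,t\to0$ and $s\to\infty$ at arbitrary rates, for a wide class of functions $\varphi,\Phi,\Psi$. They also report ill-conditioning in their experiments, and hope that known refinements of penalty methods will remove it.

This note asks how much can be gained by the choice of the penalties. We allow every function of the form

$$Q(z)=F+\sum_jB_j(G_j)+\sum_ib_i(g_i)+\Omega(\|\rho\|),\qquad \rho=\nabla_yf+\sum_ib_i'(g_i)\nabla_yg_i.\tag{3}$$

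Here $B_j\in C^2$ and $b_i\in C^3$ are arbitrary functions on open intervals, and the norm is Euclidean. The function $\Omega$ is nondecreasing, $C^1$ on $[0,\infty)$, and $C^2$ on $(0,\infty)$, with $\Omega'(0)=0$. Thus, interior, exterior, and multiplier-shifted penalties are all admitted for the inequalities. They may even be chosen with knowledge of the solution.

Let $\Lambda$ and $\Lambda_0$ be the largest and smallest eigenvalues of $\nabla^2Q$ at a minimizer of accuracy $\epsilon$. Under the assumptions stated in Section II, we obtain three results.

- Theorem 1 gives $\Lambda\ge c\epsilon^{-3}$ for all functions (3), on each problem that satisfies a rank and a nondegeneracy condition.
- Theorem 2 shows that the customary barriers do strictly worse if the follower also has an active constraint with zero multiplier.
- Theorem 3 attains $\Lambda=O(\epsilon^{-3})$ within the original form (2), under linear independence and quadratic growth.

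The cause of the lower bound is that the two players attach different shadow prices to a follower's constraint. One penalty term has to reproduce both. Its slope supplies the follower's price, and the difference between the prices equals its curvature times a quantity of order $\epsilon$. The curvature is therefore at least of order $1/\epsilon$. The last term of (3) squares this curvature and multiplies it by another $1/\epsilon$.

For nondegenerate one-level programs, the Hessians of penalty functions were analyzed by Lootsma [3] and Murray [4]. There the condition number is of order $1/\epsilon$, and multiplier shifts keep it bounded [5]. The loss of accuracy caused by zero multipliers is studied in [6], and for complementarity constraints in [7].

For two-level problems, penalties on the follower's gradient are analyzed in [8], and smoothing by logarithmic barriers in [9]–[11]. The closest lower bound known to us is that of [12]: an $\epsilon$-accurate smoothing of a solution map with a kink has second derivatives at least of order $1/\epsilon$. Theorem 1 concerns a different function and needs no kink. The oracle lower bounds of [13] take the follower's condition number as given. We know of no earlier bound for (2) that holds for all penalties.

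## II. Theoretical Results

Let $z^*$ be a local solution of (1). Let $I$ and $J$ index the components of $g$ and $G$ that vanish at $z^*$. The other constraints are called inactive. Write

$$a_i=\nabla_yg_i,\qquad \ell(z,\mu)=\nabla_yf+\sum_i\mu_ia_i.$$

The following assumptions i)–iii) are in force throughout.

i) $F,G$ are $C^2$, while $f,g$ are $C^3$ and convex in $y$.

ii) The vectors $a_i(z^*)$, $i\in I$, are linearly independent.

The follower then has a unique multiplier $\mu^*\ge0$. Split $I$ into $I_+=\{i\mid\mu_i^*>0\}$ and $I_0=I\setminus I_+$. For $w=(z,\mu_I)$, with the other components of $\mu$ set to zero, define

$$\Theta(w)=\big(-G_J(z),\,-g_I(z),\,\mu_{I_0},\,\ell(z,\mu)\big).$$

iii) The Jacobian of $\Theta$ at $w^*=(z^*,\mu_I^*)$ has full row rank.

This is the usual linear independence condition for complementarity constraints [14].

Let $\mathcal K$ be the set of vectors $(\alpha,\pi,\beta,0)$ with $\alpha,\pi,\beta\ge0$, $\pi_{I_+}=0$, and $\pi_i\beta_i=0$ for $i\in I_0$. If $w$ is near $w^*$ and $\Theta(w)\in\mathcal K$, the follower's Kuhn–Tucker conditions hold. Then $z$ is feasible for (1), and ii) gives $\|w-w^*\|=O(\|z-z^*\|)$.

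In particular, $w^*$ locally minimizes $F$ on the manifold $\Theta=0$. Put

$$L(z,\mu)=F+\lambda^TG+\xi^Tg+\nu^T\ell(z,\mu).$$

By iii), there are unique multipliers $\lambda^*,\xi^*,\nu^*$, with $\lambda^*$ and $\xi^*$ zero on the inactive constraints, whose Lagrangian $L^*$ satisfies

$$\nabla_zL^*(z^*,\mu^*)=0,\qquad v_i^*=0\quad(i\in I_+),\tag{4}$$

where $v_i^*=a_i(z^*)^T\nu^*$. The number $\xi_i^*$ is the leader's shadow price for the follower's constraint $i$.

At a point $z$ in the domain of (3), define

$$\lambda_j=B_j',\quad E_j=B_j'',\quad \mu_i=b_i',\quad D_i=b_i'',\quad T_i=b_i'''.$$

Let $\nu$ and $S$ be the gradient and Hessian of $\Omega(\|\cdot\|)$ at $\rho$, and put

$$v_i=a_i^T\nu,\qquad \xi_i=\mu_i+D_iv_i.\tag{5}$$

*Lemma 1:* Form $L$ with these values of $\lambda,\xi,\nu$ held fixed. Then $\nabla Q=\nabla_zL$. For a direction $\zeta$, set

$$\omega_i=D_i\nabla g_i^T\zeta,\qquad \rho'=(\nabla_z\ell)\zeta+\sum_i\omega_ia_i.$$

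Wherever $S$ exists,

$$\zeta^T\nabla^2Q\,\zeta=(\zeta,\omega)^T\nabla^2L\,(\zeta,\omega)+\sum_jE_j(\nabla G_j^T\zeta)^2+\sum_i(D_i+T_iv_i)(\nabla g_i^T\zeta)^2+\rho'^TS\rho'.\tag{6}$$

*Proof:* We have $\rho(z)=\ell(z,\mu(z))$, where $\nabla\mu_i=D_i\nabla g_i$ and $\nabla^2\mu_i=T_i\nabla g_i\nabla g_i^T+D_i\nabla^2g_i$. Apply the chain rule, and collect the coefficients of $\nabla g_i$ and $\nabla^2g_i$ by (5). ■

The lower bounds use two more assumptions.

iv) The Jacobian of $(G_J,g_I,\ell)$ with respect to $z$ alone has full row rank at $w^*$.

v) $\nu^*\notin\operatorname{span}\{a_i(z^*)\mid i\in I\}$, and $\xi_i^*\ne\mu_i^*$ for some $i\in I_+$.

Assumption iv) holds, for instance, if $f=f_0(y)-x^Ty$, $g$ does not depend on $x$, and $J$ is empty. When $I_0$ is empty, the first part of v) only says that $\nu^*\neq0$.

Call a local minimizer $z$ of (3) *$\epsilon$-accurate* if $\|z-z^*\|\le\epsilon$ and the numbers $\lambda_j,E_j,\mu_i,D_i,T_i$ of the inactive constraints are at most $\epsilon$ in absolute value. For (2) with fixed separable barriers, these numbers are $O(r+t)$. If all constraints are active, only the distance is restricted.

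Below, the positive constants $c,C,\epsilon_0$ and those in $O(\cdot)$ depend only on the problem, unless stated otherwise.

*Lemma 2:* Assume i)–v). There is $\epsilon_0>0$ such that every $\epsilon$-accurate minimizer with $\epsilon\le\epsilon_0$ and $\|\rho\|\le\epsilon_0$ satisfies

$$0<\|\rho\|\le C\epsilon,\qquad(\mu,\lambda,\xi,\nu)=(\mu^*,\lambda^*,\xi^*,\nu^*)+O(\epsilon).\tag{7}$$

*Proof:* Since $\ell(z^*,\mu^*)=0$,

$$\rho=\sum_{i\in I}(\mu_i-\mu_i^*)a_i(z)+O(\epsilon).\tag{8}$$

By ii), $\mu-\mu^*=O(\epsilon+\|\rho\|)$. Put

$$W=\nabla_z\ell+\sum_{i\notin I}D_ia_i\nabla g_i^T,$$

and let $M$ be the matrix obtained by stacking the Jacobians of $G_J$ and $g_I$ on $W$. It differs from the matrix in iv) by $O(\epsilon+\|\rho\|)$. Hence it has a bounded right inverse if $\epsilon_0$ is small.

The equation $\nabla Q=0$ reads $\nabla F+M^T(\lambda_J,\xi_I,\nu)=O(\epsilon)$. Comparison with (4) gives

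$$(\lambda_J,\xi_I,\nu)=(\lambda_J^*,\xi_I^*,\nu^*)+O(\epsilon+\|\rho\|).\tag{9}$$

Thus $\nu\ne0$. Consequently $\rho\ne0$, and $\nu$ is a positive multiple of $\rho$.

Let $P$ be the orthogonal projector onto $\{a_i(z)\mid i\in I\}^\perp$. By v) and (9), $\|P\nu\|\ge c\|\nu\|$, and so $\|P\rho\|\ge c\|\rho\|$. But (8) gives $P\rho=O(\epsilon)$. Hence $\|\rho\|=O(\epsilon)$, and (7) follows. ■

The smallness of $\rho$ assumed here is eventually automatic for the sequences considered in [1], since they satisfy $\rho\to0$ [1, eq. (11)].

*Theorem 1:* Assume i)–v), and let $\epsilon_0$ be sufficiently small. For every function (3), and every $\epsilon$-accurate minimizer with $\epsilon\le\epsilon_0$ and $\|\rho\|\le\epsilon_0$, the number $\Delta=\max_{i\in I}|D_i|$ satisfies

$$\Delta\ge c/\epsilon,\qquad \Lambda\ge c\Delta^2/\epsilon.\tag{10}$$

In particular, $\Lambda\ge c\epsilon^{-3}$. If $N>|I|+|J|$, then also $\Lambda_0\le C$, so the condition number is at least $c\epsilon^{-3}$.

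*Proof: Curvature of the Follower's Penalty.* Take $i\in I_+$ as in v). By (4) and (7), $v_i=O(\epsilon)$ and $|\xi_i-\mu_i|\ge c$. Now (5) gives $|D_i|\ge c/\epsilon$.

*The Largest Eigenvalue.* Choose $l\in I$ with $|D_l|=\Delta$. For any $d\in R^n$, the right inverse of $M$ provides $\zeta$ with $\|\zeta\|=O(1+\|d\|)$ and

$$\nabla G_j^T\zeta=0\ \ (j\in J),\qquad\nabla g_i^T\zeta=0\ \ (i\in I\setminus\{l\}),\qquad\nabla g_l^T\zeta=1,\qquad W\zeta=d.$$

For this direction, $\rho'=d+D_la_l$. Since $L$ is affine in $\mu$ and its multipliers are bounded, (6) becomes

$$\zeta^T\nabla^2Q\,\zeta=(D_l+T_lv_l)+\rho'^TS\rho'+O(\|\zeta\|^2+\Delta\|\zeta\|).\tag{11}$$

Nothing has been assumed about $T_l$ or $\Omega''$. We deal with them by two choices of $d$.

First, take $d=-D_la_l$. Then $\rho'=0$ and $\|\zeta\|=O(\Delta)$. The left side of (11) is nonnegative at a local minimizer, so

$$D_l+T_lv_l\ge-C\Delta^2.\tag{12}$$

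Second, take $d=-D_lv_l\,\nu/\|\nu\|^2$. This vector is bounded, because $D_lv_l=\xi_l-\mu_l$. Hence $\zeta$ is bounded and $\|\rho'\|\ge c\Delta$. Moreover, $\rho'$ is orthogonal to $\nu$, and therefore to $\rho$. On $\rho^\perp$, the matrix $S$ acts as multiplication by

$$\Omega'(\|\rho\|)/\|\rho\|=\|\nu\|/\|\rho\|\ge c/\epsilon.$$

Thus (11) and (12) give $\zeta^T\nabla^2Q\,\zeta\ge(c/\epsilon-C)\Delta^2$. This proves (10) for small $\epsilon_0$.

*The Smallest Eigenvalue.* If $N>|I|+|J|$, there is a unit vector $\zeta$ with $M\zeta=0$. Then $\rho'=0$, the active terms of both sums in (6) vanish, and the remaining terms are bounded. ■

*Remark:* One may go beyond (3) and replace $\Omega(\|\rho\|)$ by an augmented Lagrangian term $\vartheta^T\rho+s\|\rho\|^2$, with any vector $\vartheta$. At an $\epsilon$-accurate minimizer with $\|\rho\|\le\epsilon\le\epsilon_0$, the multiplier estimates of Lemma 2 remain valid. The proof above, with $S=2sI$, then gives $\Lambda\ge cs\epsilon^{-2}$ for all $s$ above a constant. So the Hessian is unbounded even when multipliers are used at both levels.

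The next theorem treats the usual penalties. The logarithmic barrier, the inverse powers, the exponential penalty, and their positive combinations all have log-convex derivatives.

*Theorem 2:* In the setting of Theorem 1, suppose that $I_0$ is not empty. Suppose also that $b_i=b$ for all $i\in I$, where $b$ is convex, $b'>0$, and $\log b'$ is convex.

a) We have $\Lambda\ge c\epsilon^{-3}\log^2(1/\epsilon)$.

b) If some $i\in I_0$ has $v_i^*=0$ and $\xi_i^*\ne0$, then $\Lambda\ge c\epsilon^{-5}$.

c) If $b'(g)=r(-g)^{-\gamma}$ with $\gamma\ge1$, then $\Lambda\ge c\epsilon^{-3-2/\gamma}$. Under the condition of b), $\Lambda\ge c\epsilon^{-5-2/\gamma}$. Here $c$ may depend on $\gamma$.

*Proof:* Take $i\in I_0$ and $j\in I_+$. By (7), $\mu_i\le C\epsilon$ and $\mu_j\ge c$. Hence $g_i<g_j$, and both values are $O(\epsilon)$. In each case we bound $D_j$ from below and apply (10).

For a), convexity of $\log b'$ gives

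$$\frac{D_j}{\mu_j}=(\log b')'(g_j)\ge\frac{\log(\mu_j/\mu_i)}{g_j-g_i}\ge\frac c\epsilon\log\frac1\epsilon.$$

For b), (5) and (7) give $D_i\ge c/\epsilon$. Therefore $D_j/\mu_j\ge D_i/\mu_i\ge c\epsilon^{-2}$.

For c), we have $D_j=\gamma\mu_j/|g_j|$ and

$$|g_j|=|g_i|(\mu_i/\mu_j)^{1/\gamma}\le C|g_i|\epsilon^{1/\gamma}.$$

In general $|g_i|=O(\epsilon)$. Under the condition of b), $|g_i|=\gamma\mu_i/D_i=O(\epsilon^2)$. ■

An optimal barrier must therefore give up log-convexity. We construct one whose multiples $r^k\varphi$ switch on abruptly at a distance of order $2^{-k}$ from the boundary. Two ingredients are borrowed: quadratic extrapolation of a logarithmic term, as in [15], and displacement of the corner of the complementarity set, as in [16].

Define the convex $C^2$ function

$$q(\tau)=0\ \ (\tau\le0),\qquad q(\tau)=\tau^3-\tfrac12\tau^4\ \ (0\le\tau\le1),\qquad q(\tau)=\tau-\tfrac12\ \ (\tau\ge1).$$

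For $k\ge1$, put $\delta=\delta_k=2^{-k}$. Let $H_k(u)=u/(1-u)$ on $[0,1-\delta/2]$, continued to the right by its second-order Taylor polynomial. Set

$$h_k(\sigma)=H_k(\delta q(\tau)),\qquad\tau=(2\delta-\sigma)/\delta^2.\tag{13}$$

This function is $C^2$ and nonincreasing. It vanishes for $\sigma\ge2\delta$, and $h_k(\delta)=2/\delta-1$.

*Lemma 3:* There exist a positive, increasing, convex function $\varphi\in C^3(-\infty,0)$ with $\varphi(g)\to\infty$ as $g\to0$, and positive numbers $r^k\to0$, such that:

a) $r^k\varphi'(-\sigma)\ge2/\delta_k-1$ for $0<\sigma\le\delta_k$;

b) for $\sigma>\delta_k$, the function $r^k\varphi(-\sigma)-\int_\sigma^\infty h_k$ and its first three derivatives are at most $\delta_k^2$ in absolute value.

*Proof:* Start with $\psi_0(\sigma)=e^{-\sigma}$. Given $\psi_{k-1}$, choose $r^k\in(0,\delta_k]$ so small that $r^k\psi_{k-1}$, its first two derivatives, and its integral are bounded by $\delta_k^2$ on $[0,\infty)$. Put $\psi_k=\psi_{k-1}+h_k/r^k$.

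The functions $h_j$ with $j>k$ vanish on $[\delta_k,\infty)$, so $\psi=\lim_j\psi_j$ equals $\psi_k$ there. Thus $\psi$ is positive, decreasing, and $C^2$ on $(0,\infty)$. Define $\varphi(-\sigma)=\int_\sigma^\infty\psi$. Property a) follows from $r^k\psi\ge h_k$, and b) from the choice of $r^k$. Each $h_k/r^k$ has integral at least $1$ over $(0,\infty)$, so $\varphi$ diverges at zero. ■

Let $Q^k$ be the function (2) with this $\varphi$ and with

$$\Phi(G)=-\sum_j1/G_j,\qquad\Psi(u)=u^2,\qquad r=r^k,\qquad s=\delta_k^{-1},\qquad t=\delta_k^4.\tag{14}$$

None of these choices depends on the problem. We now drop iv) and v), and consider the following assumptions instead.

vi) $F(z)\ge F(z^*)+c\|z-z^*\|^2$ for all feasible points $z$ of (1) near $z^*$.

vii) $\lambda_j^*>0$ for $j\in J$, and $\xi_i^*>0$, $v_i^*>0$ for $i\in I_0$.

Assumption vii) is strict complementarity for the leader only. It allows $I_0$ to be nonempty.

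*Theorem 3:* Assume i)–iii) and vi). There is a closed ball $U$ about $z^*$ such that, for all large $k$, the function $Q^k$ attains its minimum over the part of its domain in $U$. Every such minimizer $z^k$ satisfies

$$\|z^k-z^*\|\le C\delta_k,\qquad\Lambda\le C\delta_k^{-3}.$$

If vii) also holds, then $\Lambda_0\ge c$.

*Proof:* The distance is estimated by comparing values under a growth condition, a standard device of perturbation analysis [17].

Put $\chi(\mu)=(2+\mu)/(1+\mu)$. If $\sigma>\delta$ and $\bar\mu=h_k(\sigma)$, then (13) gives $\delta q(\tau)=\bar\mu/(1+\bar\mu)$. Since $0\le\max(\tau,0)-q(\tau)\le\frac12$, it follows that

$$\min(\sigma,2\delta)=\delta\chi(\bar\mu)+O(\delta^2).\tag{15}$$

Integrating over the levels of $h_k$, we obtain, for bounded $\bar\mu$,

$$\int_\sigma^\infty h_k=\delta\int_0^{\bar\mu}\big(\chi(u)-\chi(\bar\mu)\big)\,du+O(\delta^2).\tag{16}$$

By iii), there is an affine map $\Xi$ with $\Xi(w^*)=0$ such that $(\Theta,\Xi)$ is a $C^2$ coordinate system near $w^*$. By (4), the gradient of $F$ with respect to the coordinates $\Theta$ at $w^*$ is

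$$(\lambda_J^*,\ \xi_I^*,\ v_{I_0}^*,\ -\nu^*).\tag{17}$$

*Expansion of $Q^k$.* Let $U$ be small and $k$ large. Consider any $z\in U$ in the domain of $Q^k$ with $\|\rho\|\le\delta^{1/3}$. The inactive penalty terms and their derivatives are $O(\delta^2)$. By ii), the numbers $\mu_i=r^k\varphi'(g_i)$, $i\in I$, are close to $\mu_i^*$. Lemma 3 then shows that

$$\sigma_i:=-g_i>\delta,\qquad\bar\mu_i:=h_k(\sigma_i)=\mu_i+O(\delta^2).$$

Thus $w=(z,\bar\mu)$ is close to $w^*$, and $\bar\mu_i>0$ on $I_+$.

Put $\pi_i=\max(\sigma_i-2\delta,0)$, so that $\pi_i\bar\mu_i=0$. By (15),

$$\Theta(w)=\tilde\Theta+(0,\ \delta\chi(\bar\mu),\ 0,\ \rho)+O(\delta^2),\qquad\tilde\Theta=(-G_J,\pi,\bar\mu_{I_0},0)\in\mathcal K,$$

where $\chi$ acts componentwise. Let $\tilde w=(\tilde z,\tilde\mu)$ be the point with coordinates $(\tilde\Theta,\Xi(w))$, and set

$$d=\|\tilde w-w^*\|,\qquad e=\|\rho-\tfrac12\delta\nu^*\|.$$

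Then $\|w-\tilde w\|=O(\delta+e)$. The point $\tilde z$ is feasible for (1), so vi) gives $F(\tilde z)\ge F(z^*)+cd^2$.

Write $\mathcal R=(\delta+e)(\delta+e+d)$. Taylor's formula and (17) yield

$$F(z)=F(\tilde z)+\delta\sum_{i\in I}\xi_i^*\chi(\bar\mu_i)-\nu^{*T}\rho+O(\mathcal R).$$

Replacing $\bar\mu_i$ by $\mu_i^*$, here and in (16), costs $O(\mathcal R)$. Also,

$$\delta^{-1}\|\rho\|^2-\nu^{*T}\rho=e^2/\delta-\delta\|\nu^*\|^2/4.$$

Therefore, with a constant $K$ independent of $z$ and $k$,

$$Q^k(z)=F(\tilde z)+K\delta+e^2/\delta+t\Phi(G)+O(\mathcal R).\tag{18}$$

*A Comparison Point.* By the implicit function theorem, the system

$$\Theta(w)=\big(\delta^2\mathbf 1,\ \delta\chi(\mu_I)-\tfrac12\delta^2\mathbf 1_{I_+},\ 0,\ \tfrac12\delta\nu^*\big),\qquad\Xi(w)=0$$

has a solution $w^\circ=(z^\circ,\mu^\circ)=w^*+O(\delta)$. Here $\mathbf 1_{I_+}$ is the indicator vector of $I_+$.

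For $i\in I_0$, we have $\mu_i^\circ=0$ and $\sigma_i=2\delta$. For $i\in I_+$ and large $k$, we have $\tau\ge1$ and $\delta q(\tau)=\mu_i^\circ/(1+\mu_i^\circ)$. In both cases $h_k(\sigma_i)=\mu_i^\circ$. Hence $z^\circ$ is in the domain of $Q^k$, and $w^\circ$ is the point associated with it above.

At $z^\circ$, we have $\tilde\Theta=(\delta^2\mathbf 1,0,0,0)$, and $d$, $e$, and $t\Phi$ are all $O(\delta^2)$. By (18),

$$Q^k(z^\circ)=F(z^*)+K\delta+O(\delta^2).\tag{19}$$

*Accuracy of the Minimizers.* The penalty terms are nonnegative and the barriers diverge at the boundary, so a minimizer $z^k$ in $U$ exists. By (19), $\|\rho(z^k)\|^2=O(\delta)$, and (18) applies to $z^k$. From $Q^k(z^k)\le Q^k(z^\circ)$ we get

$$cd^2+e^2/\delta\le C(\delta+e)(\delta+e+d)\le\tfrac12cd^2+C'(\delta^2+e^2).$$

Thus $d=O(\delta)$ and $e=O(\delta^{3/2})$. In particular $\|z^k-z^*\|=O(\delta)$, and $z^k$ is interior to $U$.

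Furthermore, $\mu\to\mu^*$ and $\nu=2\rho/\delta\to\nu^*$. The gradients of $G_J$ and $g_I$ are independent by iii). Hence $\nabla_zL=0$ and (4) give $(\lambda,\xi)\to(\lambda^*,\xi^*)$.

*The Largest Eigenvalue.* For $i\in I$, (13) and Lemma 3 give

$$D_i=\frac{(1+\bar\mu_i)^2q'(\tau_i)}{\delta}+O(\delta^2),$$

$$T_i=\frac{2(1+\bar\mu_i)^3q'(\tau_i)^2}{\delta^2}+\frac{(1+\bar\mu_i)^2q''(\tau_i)}{\delta^3}+O(\delta^2).\tag{20}$$

By (14), $E_j=2\lambda_j^{3/2}\delta^{-2}$, and $S$ is $2/\delta$ times the identity. For a unit vector $\zeta$, both $\omega$ and $\rho'$ are $O(\delta^{-1})$. So every term of (6) is $O(\delta^{-3})$.

*The Smallest Eigenvalue.* Assume vii). Then $E_j\to\infty$ for $j\in J$.

For $i\in I_0$, (5) gives $D_i\to\xi_i^*/v_i^*>0$. By (20), $q'(\tau_i)$ is of exact order $\delta$. Hence $\tau_i$ and $q''(\tau_i)$ are of exact order $\delta^{1/2}$, and $D_i+T_iv_i\to+\infty$.

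For $i\in I_+$, we have $\tau_i\ge1$. Thus $D_i$ is of exact order $\delta^{-1}$, $T_i=O(\delta^{-2})$, and $v_i=O(\delta)$ by (5). The corresponding term of (6) is therefore $O(\delta\omega_i^2)$.

Suppose that $\Lambda_0\to0$ along a subsequence. Scale the corresponding eigenvectors $\zeta$ so that $\|(\zeta,\omega_I)\|=1$. The left side of (6) tends to zero. On the right side, the first term is bounded, and the inactive terms and those of $I_+$ tend to zero. All other terms are nonnegative, with coefficients tending to infinity.

It follows that $\rho'\to0$, that $\nabla G_j^T\zeta\to0$ for $j\in J$, and that $\nabla g_i^T\zeta\to0$ and $\omega_i\to0$ for $i\in I_0$. For $i\in I_+$, we have $\nabla g_i^T\zeta=\omega_i/D_i\to0$. So any limit of $(\zeta,\omega_I)$ is a unit tangent vector to the manifold $\Theta=0$ on which the form $\nabla^2L^*$ is nonpositive.

On that manifold, however, $L^*=F\ge F(z^*)+c\|w-w^*\|^2$. The linear part of $L^*$ at $w^*$ vanishes there, by (4) and $\mu_{I_0}=0$. Thus $\nabla^2L^*$ is positive definite on the tangent space, a contradiction. ■

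The points $z^k$ are $C\delta_k$-accurate. Under i)–vi), Theorems 1 and 3 therefore show that the best possible order of $\Lambda$ is exactly $\epsilon^{-3}$, on each problem separately. With vii) and $N>|I|+|J|$, the same is true of the condition number.

Suppose, in addition, that the hypotheses of [1] hold and that $z^*$ is the only global solution. The convergence theorem of [1] then places the global minimizers of $Q^k$ in $U$ for large $k$, so Theorem 3 describes them.

## III. Illustrative Examples

The first example exhibits the cubic bound in closed form. The second separates the barriers.

*Example 1:* Let $x,y\in R^2$, with no leader's constraint, and let

$$F=\tfrac12\|x\|^2+x_1-y_1+2y_2,\qquad f=\tfrac12\|y-x\|^2+y_2,\qquad g=-y_2.$$

The solution is $z^*=0$, with $\mu^*=1$ and $\xi^*=2$. The reduced objective equals $\frac12\|x\|^2$ near the solution, so the original problem is perfectly conditioned.

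Give the follower the augmented Lagrangian term $b(g)=g+Dg^2/2$, $D\ge0$, which contains the exact multiplier. Its penalized response to $x^*$ is then exact for every $D$. With $\Omega(u)=su^2$, however, the minimizer of $Q$ has

$$y_1=\frac1{2s},\qquad x_2=-\left[1+D+\frac D{1+D}\Big(1+\frac1{2s}\Big)\right]^{-1}.$$

An accuracy $\epsilon\le\frac12$ forces $2s\ge1/\epsilon$ and $1+D\ge1/\epsilon-2$. Now $\partial^2Q/\partial y_2^2=D+2s(1+D)^2$, while the curvature along the diagonal of the $(x_1,y_1)$ plane is $\frac12$. The condition number is thus at least $2\epsilon^{-1}(\epsilon^{-1}-2)^2$. For $\epsilon=10^{-3}$, this exceeds $1.9\times10^9$.

*Example 2:* Let $x\in R^4$, $y\in R^3$, $\kappa\in\{0,1\}$, and

$$F=x_4+x_3-y_3+2y_1+y_2+\kappa(y_2-x_2),\qquad G=\|x\|^2+\|y\|^2-2x_4,$$

$$f=\tfrac12\sum_{i=1}^3(y_i-x_i)^2+y_1,\qquad g=(-y_1,-y_2).$$

The response is $\hat y=(\max(x_1-1,0),\ \max(x_2,0),\ x_3)$. The set $G\le0$ is a ball, and $G(x,\hat y(x))$ is convex and takes negative values. The problem satisfies the hypotheses of [1].

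On the feasible set, $F\ge x_4\ge\frac12\|z\|^2$. So $z^*=0$ is the only solution, and vi) holds. The multipliers are

$$\mu^*=(1,0),\quad\xi^*=(2,1),\quad\nu^*=(0,-\kappa,1),\quad v^*=(0,\kappa),\quad\lambda^*=\tfrac12.$$

Assumptions i)–v) hold for both values of $\kappa$, and vii) holds for $\kappa=1$. All constraints are active, so $\epsilon$-accuracy refers to distance alone. Since $N=4>|I|+|J|$, the lower bounds in Table I also apply to the condition number.

**TABLE I. Bounds on $\Lambda$ for Example 2, up to constant factors**

| Follower's penalty | $\kappa=1$ | $\kappa=0$ |
|---|---|---|
| Logarithmic barrier | $\ge\epsilon^{-5}$ | $\ge\epsilon^{-7}$ |
| Inverse barrier | $\ge\epsilon^{-4}$ | $\ge\epsilon^{-6}$ |
| Any common convex $b$ with $\log b'$ convex | $\ge\epsilon^{-3}\log^2(1/\epsilon)$ | $\ge\epsilon^{-5}$ |
| Any choice in (3) | $\ge\epsilon^{-3}$ | $\ge\epsilon^{-3}$ |
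| Barrier of Lemma 3 with (14) | $\le\epsilon^{-3}$ | $\le\epsilon^{-3}$ |

A change of barrier can thus lower the exponent of $\Lambda$ from at least seven to three, and no choice in (3) lowers it further.

These results concern the Hessian, and they are not iteration bounds for arbitrary algorithms. They do not cover a nonsmooth exact penalty on $\rho$, or a norm on $\rho$ adapted to the follower's Hessian. We have not shown that the exponents in Theorem 2 are attained, and without vii) our upper bound controls only the largest eigenvalue.
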